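\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newcommand{\tX}{\underline{\bm X}}
\newcommand{\tZ}{\underline{\bm Z}}
\newcommand{\gX}{\underline{\bm X}^\natural}
\newcommand{\oX}{\underline{\bm X}^\star}
\newcommand{\wX}{\widetilde{\underline{\bm X}}}
\newcommand{\hX}{\widehat{\underline{\bm X}}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{Fact}{Fact}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\begin{document}

\title{The Sensor--Bit Trade-Off in Quantized Radio Map Estimation Under Tensor and Deep Generative Models}
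\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Spectrum cartography} (SC) reconstructs a radio power map over $I\times J$ locations and $K$ bands from the reports of $N$ sensors. For quantized reports, Timilsina, Shrestha and Fu analyzed \emph{maximum likelihood estimation} (MLE) under the \emph{block-term tensor decomposition} (BTD) and under \emph{deep generative models} (DGMs). Their bound on the \emph{mean squared error} (MSE) decays as $N^{-1/2}$ and is linear in the modeling error. This work determines the optimal error. Consider $R$ emitters with rank-$L$ spatial fields, peak power $\alpha$ and root-mean-square modeling error $\nu_0$, with $2\le N\le IJ$ and $RL\le\min\{I,J\}$. Over all protocols in which each sensor sends $B$ bits in total, the minimax MSE is, up to absolute constants,
\[
\min\Big\{\alpha^2,\ \alpha^2\Big(\frac{RL(I+J)}{N}+\frac{RK}{NB}\Big)+\nu_0^2\Big\}.
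\]
The MLE attains it from one dithered bit in each of $\min\{B,K\}$ random bands. Thus, when $K\le L(I+J)$, one bit per sensor gives the same worst-case order as exact transmission of all $K$ bands. The underlying recoverability theorem covers every Gaussian quantizer and every distribution of sensor locations. It also replaces a factor inversely proportional to the offset of the logarithmic compressor by a doubly logarithmic one. For DGMs, the corresponding upper and lower bounds agree up to logarithmic factors.
\end{abstract}

\begin{IEEEkeywords}
Radio map estimation, quantization, block-term tensor decomposition, deep generative model, minimax rate, communication constraints.
\end{IEEEkeywords}

\section{Introduction}
A radio map records how received power varies over space and frequency. In \emph{spectrum cartography} (SC), a fusion center infers this map from sensors that occupy a small part of the region. The task consumes two scarce resources: the sensors, and the bits that each can send.

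Recovery guarantees for SC rest on low-dimensional models of the individual emitters. The work \cite{zhang2020} used a \emph{block-term tensor decomposition} (BTD), and \cite{shrestha2022} used a \emph{deep generative model} (DGM), both with real-valued reports. Quantized reports were treated in \cite{romero2017} for known emitter spectra. Timilsina, Shrestha and Fu \cite{source} removed that requirement. They combined logarithmic compression, Gaussian dithering and \emph{maximum likelihood estimation} (MLE), and bounded the \emph{mean squared error} (MSE) under both models. Their argument was later applied to untrained network priors \cite{unn}. More recent analyses concern diffusion priors \cite{liu2026,xu2026}. In particular, \cite{xu2026} gives guarantees for posterior sampling when the map is drawn from a prior.

\noindent{\bf Challenges.}
The MSE bounds of \cite{source} decay as $N^{-1/2}$ in the number $N$ of sensors. They contain the factor $1/a$, where the offset $a$ of the compressor is $10^{-6}$ or $10^{-15}$ in the experiments there. They also require a report in every band from every sensor. To our knowledge, no matching upper and lower bounds have been published for this problem, in terms of either sensors or bits.

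\noindent{\bf Contributions.}
This work supplies such bounds.

\noindent$\bullet$ {\bf Sharper Recoverability of the MLE.}
We show that the estimator of \cite{source} has MSE of order $1/N$ plus the \emph{square} of the modeling error. Under the BTD model, the bound has no logarithm of the dimensions or of $N$. The factor $1/a$ is replaced by a double logarithm of the dynamic range. The result allows any distribution of sensor locations, and lets each sensor report only some of the bands.

\noindent$\bullet$ {\bf The Optimal Sensor--Bit Trade-Off.}
We prove a lower bound for every protocol with $B$ bits per sensor, including vector quantizers and interactive schemes. Under the BTD model, it matches the upper bound up to an absolute constant. Under the DGM, it matches up to logarithmic factors.

\noindent{\bf Notation.}
Vectors, matrices and tensors are written $\bm x$, $\bm X$ and $\tX$. The outer product is $\circ$, and $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the largest absolute entry. Scalar functions act entrywise. The standard normal density and distribution function are $\phi$ and $\Phi$. The letter $C$ denotes a positive absolute constant that may change between occurrences. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$.

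\section{Background}
\subsection{Problem Setup}
The unknown map is $\gX\in[0,\alpha]^{I\times J\times K}$. Its fiber $\gX(\omega,:)$ is the \emph{power spectral density} (PSD) at location $\omega\in[I]\times[J]$. The sensor locations $\omega_1,\dots,\omega_N$ are drawn independently from a distribution $\Pi$. We measure errors by
\[
\|\tZ\|_\Pi^2=\frac1K\sum_{k=1}^K\bbE_{\omega\sim\Pi}\,\tZ(\omega,k)^2 .
\]
For uniform $\Pi$, this is the MSE $\|\tZ\|_{\rm F}^2/(IJK)$ used in \cite{source}.

\subsection{Prior Works on Provable Quantized SC}
Both models in \cite{source} write the map of $R$ emitters as
\begin{equation}\label{eq:model}
\tX=\sum_{r=1}^R\bm S_r\circ\bm c_r ,
\end{equation}
with nonnegative \emph{spatial loss fields} (SLFs) $\bm S_r\in\bbR^{I\times J}$ and nonnegative spectra $\bm c_r\in\bbR^K$.

\subsubsection{BTD Model}
Here $\bm S_r=\bm A_r\bm B_r^\top$, with nonnegative $\bm A_r\in\bbR^{I\times L}$ and $\bm B_r\in\bbR^{J\times L}$.

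\subsubsection{DGM}
Here $\bm S_r=\bm g(\bm z_r)$ and $\|\bm c_r\|_\infty\le\kappa$. The nonnegative generator $\bm g$ is defined on a subset of the ball of radius $q$ in $\bbR^D$, and $\|\bm g(\bm z)-\bm g(\bm z')\|_\infty\le P\|\bm z-\bm z'\|$. This includes the networks of \cite[Assumption 3]{source}.

Let $p$ be the number of model parameters and $\nu$ the sup-norm distance from $\gX$ to the model. For uniform $\Pi$ and norm-bounded factors, Theorems 1 and 2 of \cite{source} state that, with probability at least $1-2\delta$,
\begin{equation}\label{eq:old}
{\rm MSE}\lesssim\frac{(\alpha+a)^2}{{\sf F}_\alpha}\left[\frac{{\sf L}_\alpha}{a}\Big(\frac1K\sqrt{\frac{p\lambda_0}{N}}+\nu\Big)+{\sf U}_\alpha\sqrt{\frac{\log(2/\delta)}{N}}\right].
\end{equation}
Here $\lambda_0$ is logarithmic in $R$ and the norm bounds, and ${\sf F}_\alpha,{\sf L}_\alpha,{\sf U}_\alpha$ are constants of the quantizer.

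\subsection{Challenges: Sensors Versus Measurements}
For quantized matrix and tensor completion, the square-root rates of \cite{davenport} were followed by fast rates under rank constraints \cite{klopp,lee}. Those results sample entries independently. In SC, all entries from one sensor share a location. Extra bands can therefore average out the dither, but cannot reveal places that no sensor occupies. A sharp analysis must separate these two effects.

\section{Proposed Approach}
\subsection{Sensing and Quantization}\label{sec:scheme}
We keep the quantizer of \cite{source} and add one parameter, the number $M\in[K]$ of bands reported per sensor. Split $[K]$ into $M$ groups of sizes $\lfloor K/M\rfloor$ or $\lceil K/M\rceil$. Sensor $n$ is assigned a uniformly random band $k_{ns}$ from each group $s$. It thus reports band $k$ with a probability $\pi_k$ satisfying
\begin{equation}\label{eq:pi}
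M/(2K)\le\pi_k\le 2M/K .
\end{equation}
Fix $a,\sigma>0$ and thresholds $-\infty=b_0<b_1<\dots<b_Q=\infty$, with $Q\ge2$. Let $\mathcal Q(y)=\ell$ for $y\in(b_{\ell-1},b_\ell]$. The reports are
\begin{equation}\label{eq:obs}
Y_{ns}=\mathcal Q\big(h(\gX(\omega_n,k_{ns}))+V_{ns}\big),\qquad h(x)=\log(x+a),\quad V_{ns}\sim\mathcal N(0,\sigma^2).
\end{equation}
All locations, bands and dithers are independent. The fusion center knows the locations and the assigned bands. The case $M=K$ is the scheme of \cite{source}.

\subsection{Maximum Likelihood Estimation}
Put $f_\ell(m)=\Phi((b_\ell-m)/\sigma)-\Phi((b_{\ell-1}-m)/\sigma)$. Given a constraint set $\cX$, the MLE is any
\begin{equation}\label{eq:mle}
\oX\in\arg\min_{\tX\in\cX}\ -\sum_{n=1}^N\sum_{s=1}^M\log f_{Y_{ns}}\big(h(\tX(\omega_n,k_{ns}))\big).
\end{equation}

\subsection{General $B$-Bit Protocols}
We compare this scheme with a much larger family. In a \emph{$B$-bit protocol}, the sensor locations and an unlimited random seed are public, and bits are broadcast one at a time. The public data and the earlier bits determine who speaks next. Each bit is an arbitrary function of this information and of the speaker's exact PSD. No sensor speaks more than $B$ times.

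Private randomness can be included in the seed. Hence \eqref{eq:obs} is such a protocol, with $B=M\lceil\log_2Q\rceil$. Randomized one-bit messages and lower bounds over protocols are established ideas in distributed estimation \cite{luo,zdjw}.

\section{Recoverability Analysis}
\subsection{Technical Preparations}
\begin{Assumption}\label{ass}
The set $\cX$ is nonempty and compact. Its members and $\gX$ have entries in $[0,\alpha]$. The number $\rho\in(0,\alpha]$ satisfies $K^{-1}\sum_k\|\tX(:,:,k)\|_\infty^2\le\rho^2$ for all $\tX\in\cX$.
\end{Assumption}
The choice $\rho=\alpha$ is always valid, and $\gX$ need not belong to $\cX$. We describe the modeling error by
\[
\nu_2=\min_{\tX\in\cX}\|h(\tX)-h(\gX)\|_\Pi,\qquad \nu_\infty=\min_{\tX\in\cX}\|h(\tX)-h(\gX)\|_\infty ,
\]
so that $\nu_2\le\nu_\infty\le\nu/a$. The compressor and quantizer enter through
\[
\Delta=\log\Big(1+\frac\alpha a\Big),\qquad \Lambda=\log(e+\Delta),\qquad
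\gamma=\sigma^2\min_{m\in[h(0),h(\alpha)]}\sum_{\ell=1}^Q\frac{\dot f_\ell(m)^2}{f_\ell(m)} .
\]
Thus $\gamma$ is the smallest fraction of Fisher information that survives quantization. The constant ${\sf F}_\alpha$ in \eqref{eq:old} uses the largest summand in place of the sum, so $\gamma\ge\sigma^2{\sf F}_\alpha$.

\begin{Lemma}\label{lem:curv}
We have $0<\gamma\le1$. For $m\in[h(0),h(\alpha)]$ and $\ell\in[Q]$,
\[
\frac{\gamma}{101\sigma^2}\le-\frac{{\rm d}^2}{{\rm d}m^2}\log f_\ell(m)\le\frac1{\sigma^2}.
\]
If $Y$ has law $(f_\ell(m))_\ell$, then $\xi=\sigma\dot f_Y(m)/f_Y(m)$ satisfies $\bbE e^{x\xi}\le e^{x^2/2}$ for all real $x$. If every point of $[h(0),h(\alpha)]$ is within $\sigma$ of a threshold, then $\gamma\ge0.23$.
\end{Lemma}
See Appendix~\ref{app:curv} for the proof. As an example, take $\alpha/a=10^6$ and $\sigma^2=1.7$. Then $\Lambda<3$, and six thresholds suffice for $\gamma\ge0.23$.

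\begin{Def}
For $\cU\subseteq\bbR^n$, let $\vc(\cU)$ be the VC dimension of the family of sets $\{(y_0,\bm y)\in\bbR^{n+1}:y_0+\langle\bm y,\bm u\rangle>0\}$, indexed by $\bm u\in\cU$. A set $\cW\subseteq\bbR^n$ is \emph{$T$-regular} if, for all $0<\epsilon\le r$, the set $\{\bm w\in\cW:\|\bm w\|\le r\}$ can be covered by at most $(er/\epsilon)^T$ balls of radius $\epsilon$.
\end{Def}
Taking subsets or affine images cannot increase $\vc$. Regularity is preserved by subsets and by scaling.

\begin{Lemma}\label{lem:cover}
Let $\vc(\cU)\le v$, where $v\ge1$.
\begin{enumerate}
\item[(a)] Every translate of $\cU$ is $Cv$-regular.
\item[(b)] If $\cU\subseteq[0,\alpha]^n$ and $\widetilde{\bm x}\in[0,\alpha]^n$, then $\{h(\bm x)-h(\widetilde{\bm x}):\bm x\in\cU\}$ is $C\Lambda v$-regular.
\end{enumerate}
\end{Lemma}
The proof is in Appendix~\ref{app:cover}. Part (b) is what removes the factor $1/a$: the slope of $h$ varies by a factor $1+\alpha/a$, yet compression multiplies the local dimension only by $\Lambda$. The closest covering bounds we know, those of \cite{kileel} for polynomial images, contain a factor $\log n$ and involve no compression.

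\subsection{Recoverability Under The BTD Model}
\begin{Theorem}\label{thm:btd}
Let Assumption~\ref{ass} hold, and let $\cX$ consist of BTD tensors. Put $d=RL(I+J)$ and $p=d+RK$. For every $t>0$, with probability at least $1-6e^{-t}$, the MLE \eqref{eq:mle} satisfies
\begin{align}
\|\oX-\gX\|_\Pi^2&\lesssim\rho^2\frac{d+t}{N}+\alpha^2\frac{p+t}{NM}+(\alpha+a)^2\Big(\frac{\sigma^2}{\gamma^2}\frac{\Lambda p+t}{NM}+\frac{\nu_\infty^2}{\gamma}\Big),\label{eq:lin}\\
\|h(\oX)-h(\gX)\|_\Pi^2&\lesssim\Delta^2\frac{\Lambda d+t}{N}+\Big(\Delta^2+\frac{\sigma^2}{\gamma^2}\Big)\frac{\Lambda p+t}{NM}+\frac{\nu_\infty^2}{\gamma}.\label{eq:log}
\end{align}
Both bounds also hold in expectation, with $t=0$ and with $\nu_2$ in place of $\nu_\infty$.
\end{Theorem}
Appendix~\ref{app:upper} gives the proof. Only the $d$ spatial parameters are charged to the $N$ sensors. The spectra and the dither are charged to the $NM$ reports. Bound \eqref{eq:log} controls the log-domain error, on which the experiments of \cite{source} are based.

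\begin{Remark}\label{rem:compare}
For the constraint sets of \cite{source}, where $\|\bm c_r\|\le\kappa$, one may take $\rho=\alpha/\sqrt K$. To see this, let $G$ be the largest entry of an admissible SLF. Some admissible tensor has an entry $RG\kappa$, so $\alpha\ge RG\kappa$. The vector of band peaks is dominated by $G\sum_r\bm c_r$, whose norm is at most $RG\kappa$.

For $M=K$ and fixed $\alpha$, quantizer and confidence level, \eqref{eq:lin} is then $O(p/(NK)+\nu^2)$. Any two members of $\cX$ are within squared distance $2\rho^2$, so the MSE is also $O(1/K+\nu^2)$. The leading term $K^{-1}\sqrt{p\lambda_0/N}$ of \eqref{eq:old} therefore improves to $K^{-1}\min\{1,p/N\}$.

The common factor $1/K$ reflects normalization, since all maps in those sets have mean square at most $\alpha^2/K$. For maps constrained only by their peak power, Theorem~\ref{thm:lower} shows that more bands cannot reduce the term $d/N$.
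\end{Remark}

\subsection{Recoverability Under The DGM Model}
\begin{Theorem}\label{thm:dgm}
Let Assumption~\ref{ass} hold, and let $\cX$ consist of DGM tensors. All conclusions of Theorem~\ref{thm:btd} hold with
\begin{equation}\label{eq:eps}
d=RD\log\Big(e+\frac{PqR\kappa}{\epsilon_0}\Big),\qquad p=d+RK,\qquad \epsilon_0=\frac{\min\{a,\rho\}\min\{1,\sigma\}}{NM}.
\end{equation}
\end{Theorem}
This is also proved in Appendix~\ref{app:upper}. Remark~\ref{rem:compare} applies with this value of $p$.

\subsection{Optimality}
\begin{Theorem}\label{thm:lower}
Let $\Pi$ be uniform, $2\le N\le IJ$ and $RL\le\min\{I,J\}$. Let $\cX$ be the set of all BTD tensors with entries at most $\alpha$, and put $d=RL(I+J)$ and $p=d+RK$. Fix $\bar\nu\ge0$. For an estimator $\hX$, let $\mathcal R$ be the supremum of $\bbE\|\hX-\gX\|_\Pi^2$ over all $\gX\in[0,\alpha]^{I\times J\times K}$ with $\nu_2\le\bar\nu$.
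\begin{enumerate}
\item[(a)] For every $B$-bit protocol and every estimator,
\[
\mathcal R\gtrsim\min\Big\{\alpha^2,\ \alpha^2\Big(\frac dN+\frac{RK}{NB}\Big)+(\alpha+a)^2\bar\nu^2\Big\}.
\]
This includes $B=\infty$, meaning exact transmission of the PSDs.
\item[(b)] For the scheme \eqref{eq:obs} with any thresholds, and every estimator,
\[
\mathcal R\gtrsim\min\Big\{\alpha^2,\ \alpha^2\Big(\frac dN+\frac{RK}{NM}\Big)+(\alpha+a)^2\Big(\frac{\sigma^2p}{NM}+\bar\nu^2\Big)\Big\}.
\]
\end{enumerate}
For the log-domain error, the same bounds hold with $\alpha^2$ replaced by $\Delta^2$ and $(\alpha+a)^2$ by $1$.

For the DGM, replace the condition on $L$ by $D\ge3$, $RD\le IJ$ and $\kappa\ge\alpha$. Each bound then holds with $d=RD$ for the set of all DGM tensors with entries at most $\alpha$, for some one-layer generator with $P\le3R\sqrt{IJ}$ and $q=\sqrt D$. The generator depends on the parameters, but not on the protocol or estimator.
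\end{Theorem}
The proof is in Appendix~\ref{app:lower}. The BTD set above is compact, because nonnegativity allows all factors to be rescaled into a bounded set. By part (b), the MLE is minimax optimal within a factor $C\Lambda/\gamma^2$ for every quantizer. Part (a) yields the exact trade-off.

\begin{Corollary}\label{cor}
In the BTD setting of Theorem~\ref{thm:lower}, let $\gX$ range over the maps in $[0,\alpha]^{I\times J\times K}$ within $\|\cdot\|_\Pi$-distance $\nu_0$ of $\cX$. For every integer $B\ge1$,
\[
\inf_{B\text{-bit protocols}}\ \inf_{\hX}\ \sup_{\gX}\ \bbE\frac{\|\hX-\gX\|_{\rm F}^2}{IJK}\asymp\min\Big\{\alpha^2,\ \alpha^2\Big(\frac{RL(I+J)}N+\frac{RK}{NB}\Big)+\nu_0^2\Big\}.
\]
The MLE attains this rate with $M=\min\{B,K\}$, $a=\alpha$, $\sigma=1$ and one threshold in $[h(0),h(\alpha)]$.
\end{Corollary}
\begin{IEEEproof}
This design has $\Delta=\log2$, $\gamma\ge0.23$ and $\alpha|h(x)-h(x')|\le|x-x'|\le2\alpha|h(x)-h(x')|$. Also, $p/(NM)\le2d/N+RK/(NB)$. The upper bound follows from \eqref{eq:lin} in expectation and from the trivial bound $\alpha^2$. The lower bound is Theorem~\ref{thm:lower}(a) with $\bar\nu=\nu_0/(2\alpha)$.
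\end{IEEEproof}

\begin{Remark}
Let $N\ge p$ and $\nu_0=0$. A budget of $B$ bits multiplies the minimax MSE of exact transmission by a factor of order $1+K/(BL(I+J))$. Hence order $1+K/(L(I+J))$ bits per sensor are necessary and sufficient to keep this factor bounded. The scheme of \cite{source} sends at least $K$ bits. For the log-domain error and any $a>0$, the one-bit design with $\sigma=\Delta$ is optimal among all protocols within a factor $C\Lambda$.
\end{Remark}

\section{Conclusion}
We determined the worst-case MSE of quantized SC under the BTD model, up to absolute constants, as a function of sensors, bits and modeling error. Dithered scalar quantization followed by the MLE attains it. The factor $\Lambda/\gamma^2$ for a prescribed quantizer and the logarithmic factors for DGMs remain as gaps. As in \cite{source}, the guarantees concern global minimizers of a nonconvex criterion, and we make no claim about the cost of computing them.

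\appendices
\section{Proof of Lemma \ref{lem:curv}}\label{app:curv}
Write $Y=\mathcal Q(m+\sigma Z)$ with $Z$ standard normal. Differentiation under the integral gives
\[
\xi=\bbE[Z\mid Y],\qquad \gamma_\ell:=-\sigma^2\frac{{\rm d}^2}{{\rm d}m^2}\log f_\ell(m)=1-\Var(Z\mid Y=\ell)\le1 .
\]
Jensen's inequality yields $\bbE e^{x\xi}\le\bbE e^{xZ}=e^{x^2/2}$. We claim that
\begin{equation}\label{eq:gl}
\gamma_\ell\ge(1-f_\ell(m))/100 .
\end{equation}
The event $Y=\ell$ restricts $Z$ to an interval $(u,v)$ of probability $f=f_\ell(m)$. By reflection, we may assume $u\ge0$ or $0<-u\le v$.

If $u\ge0$, the conditional density of $Z-u$ has a nonincreasing ratio to the density of $|Z|$. It is therefore stochastically dominated by $|Z|$. For $x\ge0$ we have $(x-\frac12)^2\le\frac14+(x-\frac12)_+^2$, and the right side is nondecreasing. The conditional variance is thus at most $\frac14+\bbE(|Z|-\frac12)^2<0.71$, which gives \eqref{eq:gl}.

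If $0<-u\le v$, the variance formula for a truncated normal reads
\[
\gamma_\ell=\frac{|u|\phi(u)+v\phi(v)}{f}+\frac{(\phi(u)-\phi(v))^2}{f^2}.
\]
When $|u|\ge\frac12$, this is at least $\phi(u)/2$, while $1-f\le2\Phi(u)\le\sqrt{2\pi}\phi(u)$. When $|u|<\frac12$ and $v>1$, it is at least $(\phi(\frac12)-\phi(1))^2>0.01$. Otherwise the interval has length at most $\frac32$, so the variance is at most $\frac9{16}$. This proves \eqref{eq:gl}.

By the law of total variance,
\[
\sigma^2\sum_j\frac{\dot f_j(m)^2}{f_j(m)}=\bbE\xi^2=\sum_jf_j(m)\gamma_j\le\gamma_\ell+1-f_\ell(m)\le101\gamma_\ell .
\]
This is the lower curvature bound. The quantity $\bbE\xi^2$ is continuous in $m$ and lies in $(0,1]$, so $0<\gamma\le1$. Finally, suppose some threshold equals $m+\sigma u$ with $|u|\le1$. Conditioning only on whether it is exceeded gives $\bbE\xi^2\ge\phi(u)^2/[\Phi(u)(1-\Phi(u))]\ge4\phi(1)^2>0.23$.

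\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}
\begin{Fact}[Haussler \cite{haussler}]\label{fact:haussler}
Consider a family of events of VC dimension at most $v$ in a probability space. If all pairwise symmetric differences have probability at least $\eta\in(0,1]$, the family has at most $e(v+1)(2e/\eta)^v$ members.
\end{Fact}
We apply this to random hyperplanes that involve only a random pool of coordinates, as in group testing. Pooling prevents a few very large coordinates from masking the others. Define
\[
\chi(\bm u,\bm u')^2=\sum_{i=1}^n\frac{(u_i-u_i')^2}{(1+u_i^2)(1+u_i'^2)} .
\]

\begin{Lemma}\label{lem:pool}
Suppose that $\vc(\cU)\le v$, $v\ge1$, and $\sum_i\min\{1,u_i^2\}\le r^2$ on $\cU$. For $0<\epsilon\le r$, there is a subset $\cU_0\subseteq\cU$ of size at most $(Cr/\epsilon)^{Cv}$ such that every $\bm u\in\cU$ has $\chi(\bm u,\bm u')\le\epsilon$ for some $\bm u'\in\cU_0$.
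\end{Lemma}
\begin{IEEEproof}
Let $\eta_1,\dots,\eta_n$ be Poisson with mean $1/(4r^2)$, and let $Z_0,\dots,Z_n$ be standard normal, all independent. Associate with $\bm u$ the event
\[
E_{\bm u}=\Big\{Z_0+\sum_i\sqrt{\eta_i}Z_iu_i>0\Big\}.
\]
These events have VC dimension at most $v$.

Fix $\bm u,\bm u'\in\cU$, and put $W=\sum_i\eta_iu_i^2$ and $W'=\sum_i\eta_iu_i'^2$. Let $\vartheta$ be the angle between $(1,(\sqrt{\eta_i}u_i)_i)$ and $(1,(\sqrt{\eta_i}u_i')_i)$. Given $\bm\eta$, the event $E_{\bm u}\triangle E_{\bm u'}$ has probability $\vartheta/\pi$, by the random hyperplane identity \cite{gw}. Keeping only the terms of Lagrange's identity that involve the first coordinate, we get
\[
\vartheta\ge\sin^2\vartheta\ge\frac{\sum_i\eta_i(u_i-u_i')^2}{(1+W)(1+W')}.
\]
The Poisson identity $\bbE[\eta_iF(\bm\eta)]=\bbE[\eta_i]\,\bbE F(\bm\eta+\bm e_i)$ now gives
\[
\Pr(E_{\bm u}\triangle E_{\bm u'})\ge\frac1{4\pi r^2}\sum_i\bbE\frac{(u_i-u_i')^2}{(1+W+u_i^2)(1+W'+u_i'^2)} .
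\]
Since the $\eta_i$ are integers, $\Pr(W>1)\le\bbE\min\{1,W\}\le\sum_i\bbE[\eta_i]\min\{1,u_i^2\}\le\frac14$. The same holds for $W'$. With probability at least $\frac12$, both are at most $1$, and hence
\[
\Pr(E_{\bm u}\triangle E_{\bm u'})\ge\frac{\chi(\bm u,\bm u')^2}{32\pi r^2}.
\]
Take a maximal subset with pairwise $\chi>\epsilon$ and apply Fact~\ref{fact:haussler}.
\end{IEEEproof}

\emph{Part (a).} After translation and scaling, it suffices to cover a subset of the unit ball. There $\|\bm u-\bm u'\|\le2\chi(\bm u,\bm u')$, and Lemma~\ref{lem:pool} applies with $r=1$.

\emph{Part (b).} Let $\cW_r$ be the set of vectors $\bm w=h(\bm x)-h(\widetilde{\bm x})$ with $\bm x\in\cU$ and $\|\bm w\|\le r$. Put
\[
u_i=e^{w_i}-1=(x_i-\widetilde x_i)/(\widetilde x_i+a).
\]
The vector $\bm u$ is affine in $\bm x$, and $\min\{1,u_i^2\}\le4w_i^2$. Apply Lemma~\ref{lem:pool} with radius $2r$ and accuracy $\epsilon/(16(1+\Delta))$. This gives at most $(C(1+\Delta)r/\epsilon)^{Cv}$ centers.

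Fix a center $\bm u'=e^{\bm w'}-\bm 1$ and let $A=\{i:|w_i'|>1\}$, so that $|A|\le r^2$. For $i\notin A$, we have $(1+u_i'^2)^{1/2}\le2$ and $(1+u_i^2)^{1/2}\le\sqrt2\,e\max\{e^{w_i},e^{w_i'}\}$. Since $|w_i-w_i'|\le\Delta$ and $1-e^{-x}\ge x/(1+x)$ for $x\ge0$,
\[
\frac{|u_i-u_i'|}{\sqrt{(1+u_i^2)(1+u_i'^2)}}\ge\frac{1-e^{-|w_i-w_i'|}}{2\sqrt2\,e}\ge\frac{|w_i-w_i'|}{8(1+\Delta)} .
\]
Every $\bm w$ assigned to this center is therefore within $\epsilon/2$ of $\bm w'$ on the coordinates outside $A$.

If $A$ is nonempty, draw $i$ uniformly from $A$ and $\tau$ uniformly from $[h(0),h(\alpha)]$. The events $\{x_i>h^{-1}(\tau)\}$, indexed by $\bm x$, have VC dimension at most $v$. Those of $\bm w,\bm w''\in\cW_r$ differ with probability
\[
\frac{\sum_{i\in A}|w_i-w_i''|}{|A|\Delta}\ge\frac{\sum_{i\in A}(w_i-w_i'')^2}{r^2(1+\Delta)^2}.
\]
By Fact~\ref{fact:haussler}, the restriction of $\cW_r$ to $A$ has an $\epsilon/2$-net of size at most $(C(1+\Delta)r/\epsilon)^{Cv}$. Combine each point of this net with $\bm w'$ outside $A$, and do so for every center. The result is an $\epsilon$-cover of $\cW_r$ of size at most $(er/\epsilon)^{C\Lambda v}$.

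\section{Uniform Bounds and Proof of Theorems \ref{thm:btd} and \ref{thm:dgm}}\label{app:upper}
\subsection{Uniform Bounds}
\begin{Fact}[Warren's bound; see \cite{gj}]\label{fact:warren}
For $n\ge k$, any $n$ real polynomials of degree at most $3$ in $k$ variables realize at most $(24en/k)^k$ sign patterns in $\{-,0,+\}^n$.
\end{Fact}
Suppose that $\cU$ lies in the union of $G$ images of $\bbR^k$ under polynomial maps of degree at most $3$. Shattering $n\ge k$ points requires $2^n\le G(24en/k)^k$. Hence
\begin{equation}\label{eq:vc}
\vc(\cU)\lesssim k+\log G .
\end{equation}
This way of bounding the complexity of low-rank models goes back to \cite{saj}. The next lemma follows standard offset and localization arguments \cite{lrs,bbm}.

\begin{Lemma}\label{lem:unif}
Let $T\ge1$ and $t,\mu>0$. Each of the following holds with probability at least $1-e^{-t}$.
\begin{enumerate}
\item[(a)] If $\cW$ is $T$-regular and $\bbE e^{\langle\bm\xi,\bm u\rangle}\le e^{\|\bm u\|^2/2}$ for all $\bm u$, then $\langle\bm\xi,\bm w\rangle-\mu\|\bm w\|^2\le C(T+t)/\mu$ for all $\bm w\in\cW$.
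\item[(b)] Let $s_1,\dots,s_n$ be independent points of a finite set, not necessarily identically distributed. Let $\mathcal F$ be a class of functions with values in $[-1,1]$ such that $\{(f(s_i))_i:f\in\mathcal F\}$ is always $T$-regular. Write $P_nf^2=n^{-1}\sum_if(s_i)^2$ and $\bar Pf^2=\bbE P_nf^2$. Then $\bar Pf^2\le2P_nf^2+C(T+t)/n$ for all $f\in\mathcal F$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
The entropy integral of $\{\bm w\in\cW:\|\bm w\|\le r\}\cup\{\bm 0\}$ is at most $Cr\sqrt T$. Let $S(r)$ be the supremum of $|\langle\bm\xi,\bm w\rangle|$ over this set. Dudley's inequality \cite[Sec. 8.1]{vershynin} gives, for $x>0$,
\begin{equation}\label{eq:dudley}
\bbE S(r)\le Cr\sqrt T,\qquad \Pr\big(S(r)>Cr\sqrt{T+x}\big)\le e^{-x}.
\end{equation}

(a) Put $r_j=2^jC_0\sqrt{T+t}/\mu$ for $j\ge0$, with $C_0$ a large absolute constant. Use \eqref{eq:dudley} with $x=t+j+1$. With probability at least $1-e^{-t}$, we have $S(r_j)\le\mu r_j^2/4$ for all $j$. Given $\bm w$, take the smallest $j$ with $\|\bm w\|\le r_j$. If $j\ge1$, then $\langle\bm\xi,\bm w\rangle\le\mu\|\bm w\|^2$. If $j=0$, then $\langle\bm\xi,\bm w\rangle\le\mu r_0^2/4$.

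(b) Let $H(r)=\sup\{|P_nf^2-\bar Pf^2|:f\in\mathcal F\cup\{0\},\ \bar Pf^2\le r^2\}$. These functions satisfy $P_nf^2\le r^2+H(r)$. Apply symmetrization, contraction, and then \eqref{eq:dudley} to the random signs, conditionally on the sample. This gives
\[
\bbE H(r)\le C\sqrt{T/n}\,\sqrt{r^2+\bbE H(r)},
\]
so $\bbE H(r)\lesssim r\sqrt{T/n}+T/n$. Since $0\le f^2\le1$ and $n^{-1}\sum_i\Var(f(s_i)^2)\le r^2$, Talagrand's inequality \cite{massart} gives
\[
H(r)\le2\bbE H(r)+C\big(r\sqrt{x/n}+x/n\big)
\]
with probability at least $1-e^{-x}$. Take $r_j^2=2^jC_0(T+t)/n$ and $x=t+j+1$. With probability at least $1-e^{-t}$, we have $H(r_j)\le r_j^2/4$ for all $j\ge0$. If $r_{j-1}^2<\bar Pf^2\le r_j^2$ for some $j\ge1$, it follows that $\bar Pf^2\le2P_nf^2$. Otherwise $\bar Pf^2\le r_0^2$.
\end{IEEEproof}

\subsection{Proof of Theorems \ref{thm:btd} and \ref{thm:dgm}}
We bound the error first on the reported entries, then on the sensors' full fibers, and finally on the region. Such two-level arguments are familiar from multi-task learning \cite{baxter}. Define
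\[
\|\tZ\|_\obs^2=\frac1{NM}\sum_{n,s}\tZ(\omega_n,k_{ns})^2,\qquad \|\tZ\|_\Omega^2=\frac1{NK}\sum_{n,k}\tZ(\omega_n,k)^2 .
\]
Fix a deterministic $\wX\in\cX$, and let $\epsilon_0$ be as in \eqref{eq:eps}. A subscript $k$ on a tensor denotes its $k$th band.

\subsubsection{A Surrogate Class}
We construct a set $\cX'\subseteq[0,\alpha]^{I\times J\times K}$ and a cone $\cK\subseteq\bbR^{I\times J}$ with the following properties:
\begin{enumerate}
\item[(i)] Every $\tX\in\cX$ has a surrogate $\tX'\in\cX'$ with $\|\tX-\tX'\|_\infty\le\epsilon_0$.
\item[(ii)] $\vc(\cX')\lesssim p$ and $\vc(\cK)\lesssim d$.
\item[(iii)] $\cK$ contains $\tX'_k$ and $\tX'_k-\wX_k$ for all $\tX'\in\cX'$ and all $k$.
\end{enumerate}
For the BTD model, take $\cX'=\cX$, and let $\cK$ be the matrices of rank at most $2RL$. These sets lie in polynomial images with $p$ and $2d$ variables, so \eqref{eq:vc} gives (ii).

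For the DGM, we discretize the latent set, as in \cite{bora,shrestha2022}. It contains a net of radius $\epsilon_0/(2PR\kappa)$ and size at most $(1+4PqR\kappa/\epsilon_0)^D$. Move each $\bm z_r$ to the net, and multiply the resulting tensor by $\alpha/(\alpha+\epsilon_0/2)$. Each operation changes the entries by at most $\epsilon_0/2$, and the final entries lie in $[0,\alpha]$. Let $\cX'$ be the set so obtained. It lies in a union of at most $e^{Cd}$ subspaces of dimension at most $RK$. Let $\cK$ be the union, over $R$-tuples of net points, of the span of their SLFs and the $R$ SLFs of $\wX$. Since $d\ge R$, \eqref{eq:vc} again gives (ii).

\subsubsection{The Reported Entries}
Condition on the locations and bands. Let $\bm m^\natural,\bm m^\star,\widetilde{\bm m}\in\bbR^{NM}$ list the values of $h(\gX),h(\oX),h(\wX)$ at the reported entries. Let $\bm\xi$ collect the independent scores of Lemma~\ref{lem:curv}, evaluated at $\bm m^\natural$. By that lemma and Taylor's theorem, the negative log-likelihood $F$ satisfies
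\[
\frac{\gamma\|\bm m-\bm m^\natural\|^2}{202\sigma^2}\le F(\bm m)-F(\bm m^\natural)+\frac{\langle\bm\xi,\bm m-\bm m^\natural\rangle}{\sigma}\le\frac{\|\bm m-\bm m^\natural\|^2}{2\sigma^2}
\]
on $[h(0),h(\alpha)]^{NM}$. Put $\bm w=\bm m^\star-\widetilde{\bm m}$ and $\mu=\gamma/(808\sigma)$. We have $F(\bm m^\star)\le F(\widetilde{\bm m})$ and $\|\bm m^\star-\bm m^\natural\|^2\ge\frac12\|\bm w\|^2-\|\widetilde{\bm m}-\bm m^\natural\|^2$. Therefore
\begin{equation}\label{eq:basic}
\mu\|\bm w\|^2\le\langle\bm\xi,\bm w\rangle-\mu\|\bm w\|^2+\|\widetilde{\bm m}-\bm m^\natural\|^2/\sigma .
\end{equation}
Define $\bm w'$ in the same way from the surrogate of $\oX$. Then $\|\bm w-\bm w'\|_\infty\le\epsilon_0/a\le\sigma/(NM)$, so
\[
\langle\bm\xi,\bm w\rangle-\mu\|\bm w\|^2\le\langle\bm\xi,\bm w'\rangle-\frac\mu2\|\bm w'\|^2+\sigma\frac{\|\bm\xi\|_1}{NM}+\mu\sigma^2 .
\]
By (ii) and Lemma~\ref{lem:cover}(b), $\bm w'$ lies in a fixed $C\Lambda p$-regular set, to which Lemma~\ref{lem:unif}(a) applies. Convexity gives $\bbE\exp(\|\bm\xi\|_1/(NM))\le2\sqrt e$. Hence $\|\bm\xi\|_1/(NM)\le t+2$ with probability at least $1-e^{-t}$. As $\sigma\le1/\mu$, the last display is at most $C(\Lambda p+t)/\mu$ with probability at least $1-2e^{-t}$. On this event, \eqref{eq:basic} gives
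\begin{equation}\label{eq:insample}
\|h(\oX)-h(\wX)\|_\obs^2\lesssim\frac{\sigma^2}{\gamma^2}\frac{\Lambda p+t}{NM}+\frac1\gamma\|h(\wX)-h(\gX)\|_\obs^2 .
\end{equation}

\subsubsection{From Reported Entries to Fibers}
Now condition only on the locations. The $NM$ points $(\omega_n,k_{ns})$ are then independent. By \eqref{eq:pi}, the conditional mean of $\|\tZ\|_\obs^2$ is at least $\frac12\|\tZ\|_\Omega^2$. Apply Lemma~\ref{lem:unif}(b) to the classes $\{(\tX'-\wX)/\alpha\}$ and $\{(h(\tX')-h(\wX))/\Delta\}$. By (ii) and Lemma~\ref{lem:cover}, we may take $T=Cp$ and $T=C\Lambda p$, respectively. With probability at least $1-2e^{-t}$, all $\tX'\in\cX'$ satisfy
\begin{align}
\|\tX'-\wX\|_\Omega^2&\le4\|\tX'-\wX\|_\obs^2+C\alpha^2(p+t)/(NM),\label{eq:b1}\\
\|h(\tX')-h(\wX)\|_\Omega^2&\le4\|h(\tX')-h(\wX)\|_\obs^2+C\Delta^2(\Lambda p+t)/(NM).\label{eq:b2}
\end{align}

\subsubsection{From Fibers to the Region}
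Here we treat one band at a time, so the $RK$ spectral parameters do not enter. Apply Lemma~\ref{lem:unif}(b) to the points $\omega_1,\dots,\omega_N$ and the class $\{f\in\cK:\|f\|_\infty\le1\}$, with $T=Cd$. Since $\cK$ is a cone, with probability at least $1-e^{-t}$,
\[
\bar Pf^2\le2P_Nf^2+C\|f\|_\infty^2(d+t)/N\qquad\text{for all }f\in\cK .
\]
Take $f=\tX'_k-\wX_k$, where $\tX'$ is the surrogate of $\tX$. Then $\|f\|_\infty\le\|\tX_k\|_\infty+\|\wX_k\|_\infty+\epsilon_0$, and $\epsilon_0\le\rho$. Averaging over $k$ gives
\begin{equation}\label{eq:l1}
\|\tX'-\wX\|_\Pi^2\le2\|\tX'-\wX\|_\Omega^2+C\rho^2(d+t)/N .
\end{equation}

For the log domain, let $W_k$ be the supremum of $N(\bar Pf^2-2P_Nf^2)$ over $f=(h(\tX'_k)-h(\wX_k))/\Delta$ with $\tX'\in\cX'$. By (ii), (iii) and Lemmas~\ref{lem:cover}(b) and \ref{lem:unif}(b), we have $\Pr(W_k/C-\Lambda d>x)\le e^{-x}$ for all $x>0$. Thus $\bbE\exp(\frac12(W_k/C-\Lambda d))\le2$. By convexity, this also holds for $K^{-1}\sum_kW_k$, whatever the dependence between bands. Markov's inequality gives, with probability at least $1-e^{-t}$ and for all $\tX'\in\cX'$,
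\begin{equation}\label{eq:l2}
\|h(\tX')-h(\wX)\|_\Pi^2\le2\|h(\tX')-h(\wX)\|_\Omega^2+C\Delta^2(\Lambda d+t)/N .
\end{equation}

\subsubsection{Combining the Bounds}
Inequalities \eqref{eq:insample}--\eqref{eq:l2} hold together with probability at least $1-6e^{-t}$. Apply \eqref{eq:b1}--\eqref{eq:l2} to the surrogate of $\oX$. The squared distance between $\oX$ and its surrogate is at most $\epsilon_0^2\le\rho^2/N$ in each norm. After compression, it is at most $(\epsilon_0/a)^2\le4\Delta^2/N$, because $\Delta\ge\frac12\min\{1,\alpha/a\}$. These errors are absorbed by the terms containing $d/N$.

Now use \eqref{eq:insample}, the triangle inequality, and $|x-x'|\le(\alpha+a)|h(x)-h(x')|$. We obtain \eqref{eq:lin} and \eqref{eq:log} with $\nu_\infty^2$ replaced by
\[
\mathcal E=\|h(\wX)-h(\gX)\|_\obs^2+\|h(\wX)-h(\gX)\|_\Pi^2 .
\]
If $\wX$ attains $\nu_\infty$, then $\mathcal E\le2\nu_\infty^2$, which proves the high-probability bounds. If $\wX$ attains $\nu_2$, then $\bbE\mathcal E\le3\nu_2^2$ by \eqref{eq:pi}. Moving the $\mathcal E$ term to the left and integrating the tail bound over $t$ proves the bounds in expectation.

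\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
It suffices to prove a lower bound for each summand separately, truncated at $\alpha^2$.

\subsection{Test Families}
Take $m$ disjoint \emph{blocks} of tensor entries that together fill a fraction $\theta$ of the tensor. Given $\tau_0\in[0,\infty]$, put $\tau=\min\{\Delta,\tau_0\}$ and $\alpha'=h^{-1}(h(\alpha)-\tau)$. For $\bm u\in\{0,1\}^m$, let $\tX^{\bm u}$ equal $\alpha$ on block $j$ if $u_j=1$, and $\alpha'$ there if $u_j=0$. Set it to zero outside the blocks. Note that
\[
\alpha-\alpha'=(\alpha+a)(1-e^{-\tau})\ge\tfrac12\min\{\alpha,(\alpha+a)\tau_0\}.
\]

We use Assouad's method \cite{tsybakov}. Suppose that flipping any one $u_j$ changes the law of the data by at most $\frac34$ in total variation. For each entry of block $j$, the two risks then sum to at least $(\alpha-\alpha')^2/8$. Averaging over $\bm u$ gives
\begin{equation}\label{eq:assouad}
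\max_{\bm u}\bbE\|\hX-\tX^{\bm u}\|_\Pi^2\ge\frac{\theta(\alpha-\alpha')^2}{16}\gtrsim\theta\min\{\alpha^2,(\alpha+a)^2\tau_0^2\}.
\end{equation}
In the log domain, the bound is $\theta\tau^2/16$. The total variation condition holds whenever each sensor observes a given block with probability at most $1/N$. Indeed, all sensors then miss it with probability at least $(1-1/N)^N\ge\frac14$.

Assume $I\ge J$ without loss of generality, and put $m_0=IRL$. Then $m_0\asymp d$ and $m_0\le IJ$. We use two layouts, each with a real size parameter $A$.

\emph{Cells of size $A\in[1,IJ/m_0]$.} Choose $RL$ disjoint groups of $\lfloor A\rfloor$ columns. Their intersections with the rows form $m_0$ cells. The blocks are the sets $\text{cell}\times[K]$. Giving $L$ groups to each emitter and taking $\bm c_r=\bm 1$ shows that $\tX^{\bm u}\in\cX$.

\emph{Regions of size $A\in[1,IJ/R]$.} Choose $R$ disjoint rectangles, of shape $\lfloor A\rfloor\times1$ if $A\le I$ and $I\times\lfloor A/I\rfloor$ otherwise. The $RK$ blocks are the sets $\text{region}\times\{k\}$. Taking the SLFs to be the indicators of the regions shows that $\tX^{\bm u}\in\cX$.

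In both layouts, each cell or region has between $A/2$ and $A$ locations.

\subsection{Proof of Part (a)}
\subsubsection{Unvisited Cells}
Use cells of size $IJ/\max\{N,m_0\}$ and $\tau_0=\infty$. Each cell has probability at most $1/N$, and $\theta\ge\frac12\min\{1,m_0/N\}$. By \eqref{eq:assouad}, $\mathcal R\gtrsim\alpha^2\min\{1,d/N\}$.

\subsubsection{Modeling Error}
The cells of size $IJ/m_0$ cover at least half of the grid. Make the fiber at each covered location a separate block, and take $\tau_0=\bar\nu$. The member with $\bm u=\bm 1$ is in $\cX$, so every member has $\nu_2\le\bar\nu$. Each location has probability $1/(IJ)\le1/N$. Hence $\mathcal R\gtrsim\min\{\alpha^2,(\alpha+a)^2\bar\nu^2\}$.

Neither argument uses the bit budget. Both therefore apply to $B=\infty$ and to part (b).

\subsubsection{The Bit Budget}
If $B>K/2$, then $RK/(NB)\le2d/N$, and the first bound suffices. Otherwise, use $\tau_0=\infty$ and regions of size
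\begin{equation}\label{eq:size}
A=IJ\min\Big\{\frac1R,\frac K{2NB}\Big\}\ge1 .
\end{equation}
Then $\theta_0/2\le\theta\le\theta_0$, where $\theta_0=\min\{1,RK/(2NB)\}$. Draw $\bm u$ uniformly from $\{0,1\}^{RK}$.

Sensors outside the regions see the zero PSD for every $\bm u$. Given the public data, the whole transcript is thus determined by the bits of the $N_{\rm in}$ sensors inside the regions. It takes at most $2^{BN_{\rm in}}$ values. The public data are independent of $\bm u$. Consequently, the mutual information between $\bm u$ and all data is at most
\[
B\,\bbE N_{\rm in}=BN\theta\le RK/2\quad\text{bits}.
\]

Estimate $u_j$ by comparing the average of $\hX$ on block $j$ with $\alpha/2$. Let $\bar e$ be the error probability averaged over $j$, and let $H_2$ be the binary entropy. Fano's inequality for each bit and the concavity of $H_2$ give
\[
RK/2\le H(\bm u\mid\text{data})\le RK\,H_2(\bar e).
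\]
Thus $\bar e\ge0.1$. A wrong bit forces an average squared error of at least $\alpha^2/4$ on its block, and all blocks have the same size. Therefore
\[
\mathcal R\ge\theta\alpha^2/40\gtrsim\alpha^2\min\{1,RK/(NB)\}.
\]
In the log domain, comparison with the midpoint of $[h(0),h(\alpha)]$ gives $\theta\Delta^2/40$.

\subsection{Proof of Part (b)}
\subsubsection{Unreported Bands}
As before, we may assume $M\le K/2$. Use $\tau_0=\infty$ and the regions \eqref{eq:size} with $M$ in place of $B$. By \eqref{eq:pi}, a sensor reports an entry of a given block with probability at most $\frac K{2NM}\cdot\frac{2M}K=\frac1N$. Then \eqref{eq:assouad} gives $\mathcal R\gtrsim\alpha^2\min\{1,RK/(NM)\}$.

\subsubsection{The Dither}
Use either layout at its largest size, so that $\theta\ge\frac12$ and $m\in\{m_0,RK\}$. Take $\tau_0=\sigma\sqrt{m/(NM)}$. By \eqref{eq:pi}, the expected number of reports from a block is at most $2NM/m$. Before quantization, flipping $u_j$ therefore gives a Kullback--Leibler divergence of at most
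\[
\frac{2NM}m\cdot\frac{\tau^2}{2\sigma^2}\le1 .
\]
Quantization cannot increase it. By Pinsker's inequality, the total variation distance is at most $1/\sqrt2<\frac34$. Hence $\mathcal R\gtrsim\min\{\alpha^2,(\alpha+a)^2\sigma^2m/(NM)\}$. Since $\max\{m_0,RK\}\asymp p$, part (b) follows.

\subsection{The DGM Case}
Put $m_0=R(D-2)\asymp RD$. Take any disjoint, possibly empty, sets of locations $E_{rj}$, for $r\in[R]$ and $j\in[D-2]$. With the $1$-Lipschitz activation $\zeta(y)=\max\{0,\min\{y,2-y\}\}$, define
\[
[\bm g(\bm z)]_\omega=\zeta\big(z_j+2Rz_{D-1}-2rz_D\big)\quad\text{for }\omega\in E_{rj},
\]
and $[\bm g(\bm z)]_\omega=\zeta(0)=0$ elsewhere. Each row of the weight matrix has norm at most $3R$, so its spectral norm is at most $3R\sqrt{IJ}$.

Let $\bm z\in[0,1]^D$ have $z_{D-1}=r/R$ and $z_D=1$. Then $\|\bm z\|\le\sqrt D$, and $\bm g(\bm z)$ equals $z_j$ on $E_{rj}$ for each $j$ and vanishes everywhere else. Choosing all $E_{rj}$ of size $\lfloor A\rfloor$ and $\bm c_r=\alpha\bm 1$ realizes the cell layout. Choosing the $E_{r1}$ of size $\lfloor A\rfloor$, the other sets empty, and $z_1=1$ realizes the region layout. All the arguments above now apply. We select the generator whose layout gives the largest of the bounds.

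\end{document}
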